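\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]

\title{An Elementary Analysis of Adaptive Sketching\\ for Regularized Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantees of Lacotte and Pilanci for the adaptive iterative Hessian sketch: the error decays linearly, and the sketch stops growing at the scale of the unknown effective dimension. We treat Gaussian embeddings and, with the usual logarithmic oversampling, the subsampled randomized Hadamard transform (SRHT). Earlier proofs rest on Gaussian comparison theorems and on matrix Bernstein or Chernoff bounds. Ours reduces both embeddings to the scalar tail bound for a chi-square variable. For Gaussian embeddings we drop nonnegative terms from an identity, and for the SRHT we swap one sampled row. The resulting bounds on the sketch size are slightly better than the original ones. We also show by an example that the original statement needs two corrections, and we supply them at no change in the order of the total cost.
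\end{abstract}

\section{Introduction}

Given $A\in\R^{n\times d}$ of rank $d$, $b\in\R^n$ and $\nu>0$, consider the problem
\begin{equation}
x^*:=\argmin_{x\in\R^d}\Big\{f(x):=\tfrac12\|Ax-b\|^2+\tfrac{\nu^2}{2}\|x\|^2\Big\}.
\end{equation}
The iterative Hessian sketch~\cite{PW16} solves it by gradient or heavy-ball steps preconditioned with $H_S:=A^\top S^\top SA+\nu^2I$, where $S\in\R^{m\times n}$ is random. The number of rows $m$ that is needed depends on the effective dimension $d_e$, which the user does not know. Lacotte and Pilanci~\cite{LP20} proposed to double $m$ whenever a step fails a test of progress. Their main theorem, stated for Gaussian embeddings as Theorem~5 and for the SRHT as Theorem~6 of~\cite{LP20}, bounds the sketch size, the number of doublings and the error, with explicit constants.

In the Gaussian case their proof uses Gordon's comparison theorem~\cite{Gor85}, a min-max extension of it~\cite{TOH14}, a further comparison inequality, and Gaussian concentration. For the SRHT it uses concentration for convex Lipschitz functions of signs, and a matrix Bernstein inequality derived from Lieb's theorem and the Gross--Nesme reduction~\cite{GN10}. Two more lemmas transfer the estimates from the true error to the quantity that the algorithm tests. Our goal is a proof that needs none of these ingredients and loses nothing in the constants.

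\subsection{Notations}

We write $\|\cdot\|$ for Euclidean and operator norms. Let $A=U\diag(\sigma_i)V^\top$ be a thin singular value decomposition with $\sigma_1=\|A\|$. Set
\[
D:=\diag\Big(\frac{\sigma_i}{\sqrt{\sigma_i^2+\nu^2}}\Big),\qquad \bar D:=\frac{D}{\|D\|},\qquad \Sigma:=\bar D^2,\qquad d_e:=\tr\Sigma\ge1,\qquad \kappa:=1+\frac{\sigma_1^2}{\nu^2}.
\]
To a sketch $S$ we attach the matrices
\[
X_S:=\bar D(U^\top S^\top SU-I)\bar D,\qquad C_S:=I+\|D\|^2X_S,
\]
so that $\|C_S-I\|\le\|X_S\|$. The error and the sketched Newton decrement at $x$ are
\[
\delta(x):=f(x)-f(x^*),\qquad r_S(x):=\tfrac12\nabla f(x)^\top H_S^{-1}\nabla f(x),
\]
and $\delta_t:=\delta(x_t)$. The quantities $D$, $d_e$, $C_S$ and $\delta_t$ are those of~\cite{LP20}.

A Gaussian embedding has independent $\mathcal N(0,1/m)$ entries. An SRHT is $S=m^{-1/2}RW\diag(\xi)$, where $W$ is the $n\times n$ Hadamard matrix with entries $\pm1$, $\xi$ is a vector of independent uniform signs, and $R$ independently selects $m\le n$ rows uniformly without replacement.

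\subsection{Overview of our contributions}

The proof consists of three observations.
\begin{enumerate}
\item A gradient step acts on the error by a matrix that commutes with $C_S$. It therefore contracts the decrement at the same guaranteed rate as the true error, and no transfer lemma is needed.
\item For a Gaussian embedding and an independent Gaussian vector $\theta$, the moment $\E(\theta^\top X_S\theta)^p$ factors into two scalar moments. It is also a sum of nonnegative terms, one of which is a multiple of $\E\tr X_S^p$. This replaces all comparison theorems.
\item For the SRHT, swapping a sampled row with an unsampled one gives a differential inequality for $\E\tr\cosh(hX_S)$. Its solution is a chi-square moment generating function.
\end{enumerate}
We obtain the Gaussian guarantee with $c_0=4$ in place of $c_0=5$. We obtain the SRHT sketch size without the factor $a_\rho=\frac{1+\sqrt\rho}{1-\sqrt\rho}$, and with failure probability $5/d_e$ in place of $9/d_e$.

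\paragraph{Two corrections.} The theorem of~\cite{LP20} cannot be proved exactly as printed (Proposition~\ref{prop:example}). First, its proof treats the reference value of the test as recomputed after a doubling when it bounds the sketch size, and as left unchanged when it bounds the error. Under either reading, one of the Gaussian conclusions is false. We prove each conclusion under the reading used for it in~\cite{LP20}, and we add one line to the algorithm so that they hold together. Second, the almost sure SRHT error bound with prefactor $2\kappa$ relies on $\|SU\|\le1$, which fails at the normalization needed for the sketch size bound. We give a valid prefactor, and a stopping rule whose output does satisfy the original bound. The total cost in~\cite[Theorem~7]{LP20} is preserved.

We do not recover the asymptotically sharp constant of the auxiliary Gaussian bound~\cite[Theorem~3]{LP20}. By the first observation, the main theorem does not need it.

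\subsection{Other related work}

The closest work is the later paper~\cite{LP21} by the same authors, which streamlines and extends~\cite{LP20}. It still uses Gordon's min-max theorem and a matrix Chernoff bound, and it still pays a condition number to pass from the error to the decrement.

Bounds of order $\sqrt{d_e/m}$ on $\|X_S\|$ in the Gaussian case are due to Koltchinskii and Lounici~\cite{KL17}, who use generic chaining. Van Handel~\cite{vH17} and Han~\cite{Han22} use Gaussian comparison, the latter with sharp constants. Zhivotovskiy~\cite{Zhi21} gives an elementary variational proof with truncated Gaussian measures, whose stated constants are too large to yield $c_0\le5$. Controlling a maximum by high moments at a random point is a known idea~\cite{Bar02,DM26}, and so is the use of nonnegative Gaussian moments in trace comparisons~\cite{BvH16}. To our knowledge, their combination in~\eqref{eq:moments} is new.

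For the SRHT we keep the plan of Tropp~\cite{Tro11}, which is to flatten the rows and then sample them; see~\cite{CNW16} for another route without explicit constants. Our flattening step is the Gaussian linearization of Hsu, Kakade and Zhang~\cite{HKZ12}. Our sampling step adapts the exchangeable-pair argument of Mackey et al.~\cite[Lemma~3.7 and Theorem~4.1]{MJCFT14}, which builds on work of Stein and Chatterjee. Subtracting the identity inside the trace to remove the ambient dimension comes from~\cite{HKZ11,Min17}. What we add is that the cross term created by the swap has a favorable sign on eigenvectors, which saves a factor of two in the variance. All these steps are proved below.

\section{Preliminaries}

Given $0<\lambda<\Lambda$, the algorithmic parameters are
\[
\mu:=\frac{2\lambda\Lambda}{\lambda+\Lambda},\qquad c:=\Big(\frac{\Lambda-\lambda}{\Lambda+\lambda}\Big)^2,\qquad \beta:=\Big(\frac{\sqrt\Lambda-\sqrt\lambda}{\sqrt\Lambda+\sqrt\lambda}\Big)^2,\qquad \mu_{\rm p}:=(1+\beta)\mu .
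\]
In~\cite{LP20} they are called $\mu_{\rm gd}$, $c_{\rm gd}$, $\beta_{\rm p}=c_{\rm p}$ and $\mu_{\rm p}$. Note that $c=4\beta/(1+\beta)^2\ge\beta$. We write $x^+:=x-\mu H_S^{-1}\nabla f(x)$ for the gradient step. The two lemmas of this section are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:decrement}
For every $S$ and $x$, we have $r_S(x)\le\kappa\,\delta(x)$ and $\delta(x)\le\|C_S\|\,r_S(x)$. If the spectrum of $C_S$ lies in $[\lambda,\Lambda]$, then $r_S(x^+)\le c\,r_S(x)$.
\end{lemma}

For $a>0$ and $0\le h<a/2$, let $\Phi_a(h):=e^{-h}(1-2h/a)^{-a/2}$ be the moment generating function of $\chi^2_a/a-1$. The main proof needs only one tail bound, the classical one for this function (see~\cite{LM00}).

\begin{lemma}\label{lem:chernoff}
Suppose that $\E e^{hZ}\le N\Phi_a(h)$ for $0\le h<a/2$. Then
\[
\Prob\big(Z>2\sqrt{u/a}+2u/a\big)\le Ne^{-u}\quad(u\ge0),\qquad\quad \Prob(Z>y)\le Ne^{-3ay^2/16}\quad(0<y\le\tfrac12).
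\]
\end{lemma}

Throughout, $\theta\sim\mathcal N(0,I_d)$ is independent of everything else. Diagonalizing a symmetric matrix $M$ gives, for $|z|\,\|M\|<1$,
\begin{equation}\label{eq:integral}
\E_\theta\, e^{z\theta^\top M\theta/2}=\det(I-zM)^{-1/2}=\exp\Big(\sum_{j\ge1}\frac{z^j\tr M^j}{2j}\Big).
\end{equation}
Since $\tr\Sigma^j\le d_e$ for all $j\ge1$, it follows that
\begin{equation}\label{eq:sigma}
\E\, e^{z\theta^\top\Sigma\theta/2}\le(1-z)^{-d_e/2}\qquad(0\le z<1).
\end{equation}

\section{Deviation bounds for Gaussian and SRHT embeddings}

By Lemma~\ref{lem:decrement}, it remains to control $\|X_S\|$. The next two results are proved in Appendix~\ref{app:conc}.

\subsection{The Gaussian case}

\begin{theorem}\label{thm:gauss}
Let $S$ be a Gaussian embedding with $m$ rows, and let $Y\sim\chi_m^2/m-1$. For every integer $p\ge1$ and every $z\in(0,1)$,
\begin{equation}\label{eq:moments}
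\E\tr X_S^p\le 2p\,z^{-p}(1-z)^{-d_e/2}\,\E Y^p .
\end{equation}
Consequently, for every $u\ge0$,
\begin{equation}\label{eq:gausstail}
\Prob\Big(\|X_S\|>\tfrac{10}{3}\big(\sqrt{u/m}+u/m\big)\Big)\le14\cdot3^{d_e/2}e^{-u}.
\end{equation}
\end{theorem}

\subsection{The SRHT case}

Let $L:=\big(\sqrt{d_e}+\sqrt{8\log(d_en)}\big)^2$. The oversampling factor of~\cite{LP20} is $C(n,d_e):=16L/(3d_e)$. The next result contains~\cite[Theorem~4]{LP20}, where the failure probability is $9/d_e$.

\begin{theorem}\label{thm:srht}
Let $S$ be an SRHT with $m$ rows. Then $\Prob(\|C_S\|>1+L)\le m/(d_en)$. If moreover $\rho\in(0,1)$ and $m\ge C(n,d_e)\,d_e\log(d_e)/\rho$, then $\Prob(\|X_S\|>\sqrt\rho)\le3/d_e$.
\end{theorem}

\section{The adaptive method}

\begin{algo}[Adaptive Polyak-IHS method of~\cite{LP20}, with Step~3 added]\label{alg}
Given $x_0,x_1\in\R^d$ and an initial size $m=m_0\ge1$, sample $S$ and set $r_1=r_S(x_1)$. To \emph{accept} a point $y$ is to set $x_{t+1}=y$ and $r_{t+1}=r_S(y)$, and to end iteration $t$. For $t=1,2,\dots$:
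\begin{enumerate}
\item Let $y=x_t-\mu_{\rm p}H_S^{-1}\nabla f(x_t)+\beta(x_t-x_{t-1})$. If $r_S(y)\le\beta^tr_1$, accept $y$. Otherwise set $x=x_t$.
\item If $r_S(x^+)\le c\,r_t$, accept $x^+$.
\item Otherwise, if $r_S(x^+)\le c\,r_S(x)$, replace $x$ by $x^+$ and go to Step~2.
\item Otherwise \emph{reject}: double $m$, sample a new independent $S$ and go to Step~1.
\end{enumerate}
For the SRHT, $m$ is capped at $n$, where $C_S=I$.
\end{algo}

Step~3 can act only right after a rejection, because at any other time $r_t=r_S(x_t)$ and the two tests coincide. It keeps a good new sketch from being rejected against a value $r_t$ measured with a bad old one. The loop through Step~3 is finite, since $r_S(x)$ decreases geometrically along it and $r_t>0$ unless $x_t=x^*$.

\subsection{Convergence guarantees}

Let $K$ be the total number of rejections. We say that the run \emph{stays within} $\overline m$ if, at all times,
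\[
m\le\max\{m_0,\,2\overline m\}\qquad\text{and}\qquad K\le\max\{0,\,1+\log_2(\overline m/m_0)\}.
\]
The maxima only serve to cover the case $m_0>2\overline m$. The values of $\lambda$ and $\Lambda$ below are those of~\cite{LP20}, and the proofs are in Appendix~\ref{app:main}.

\begin{theorem}[Gaussian embeddings]\label{thm:maingauss}
Let $0<\rho\le0.18$, $0<\eta\le0.01$ and $c_\eta=(1+3\sqrt\eta)^2$. Run Algorithm~\ref{alg} with $\lambda=(1-\sqrt{c_\eta\rho})^2$ and $\Lambda=(1+\sqrt{c_\eta\rho})^2$. With probability at least $1-8e^{-d_e\eta/2}$, the run stays within $\overline m=4d_e/\rho$ and, for all $t\ge1$ simultaneously,
\begin{equation}\label{eq:rategauss}
\delta_t\le9\kappa\max\{1,d_e/m_0\}\,c^{t-1}\delta_1 .
\end{equation}
\end{theorem}

\begin{theorem}[SRHT]\label{thm:mainsrht}
Let $\rho\in(0,1)$. Run Algorithm~\ref{alg} with $\lambda=1-\sqrt\rho$ and $\Lambda=1+\sqrt\rho$, so that $c=\rho$. With probability at least $1-5/d_e$, the run stays within $\overline m=C(n,d_e)\,d_e\log(d_e)/\rho$ and, for all $t\ge1$,
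\begin{equation}\label{eq:ratesrht}
\delta_t\le(1+L)\,\kappa\,c^{t-1}\delta_1 .
\end{equation}
Further, let $s(t)$ be the first $s\ge t$ with $\|\nabla f(x_s)\|^2\le2c^{t-1}\|\nabla f(x_1)\|^2$. Almost surely, for all $t\ge1$, $s(t)$ is finite and
\begin{equation}\label{eq:stop}
\delta_{s(t)}\le2\kappa\,c^{t-1}\delta_1 .
\end{equation}
On the event~\eqref{eq:ratesrht}, the delay $s(t)-t$ is at most $\lceil\log(\kappa^2(1+L))/\log(1/\rho)\rceil$.
\end{theorem}

\begin{remark}[The algorithm without Step~3]\label{rem:readings}
Deleting Step~3 gives the listing printed in~\cite{LP20}, which we call the \emph{stored} version. If in addition $r_t$ is reset to $r_S(x_t)$ after each rejection, we get the \emph{recomputed} version. Our proof of the bounds on $m$ and $K$ applies unchanged to the recomputed version. Our proof of~\eqref{eq:rategauss} and~\eqref{eq:ratesrht} applies unchanged to every iterate of the stored version.
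\end{remark}

\subsection{Time and space complexity}

As in the proof of~\cite[Theorem~7]{LP20}, we treat $a_\rho$ and $C(n,d_e)$ as constants, and we use that $SA$ can be formed in time $\mathcal O(nd\log(2m))$. The next result, proved in Appendix~\ref{app:cost}, counts every pass through Step~3.

\begin{theorem}\label{thm:cost}
In the setting of Theorem~\ref{thm:mainsrht}, let $m_0=\mathcal O(\overline m)$ and $0<\varepsilon\le\min\{1/2,1/\kappa\}$. With probability at least $1-5/d_e$, Algorithm~\ref{alg} reaches $\delta_T\le\varepsilon\delta_1$ in time
\[
\mathcal O\Big(\log(d_e/\rho)\Big(nd\log(d_e/\rho)+\frac{d_e^2\log^2d_e}{\rho^2}\,d\Big)+nd\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}\Big),
\]
and the sketch occupies $\mathcal O(d\,d_e\log(d_e)/\rho)$ space.
\end{theorem}

These are the bounds of~\cite{LP20}. Our bound on the number of iterations $T$ has an extra term $\mathcal O(\log d_e)$, whose cost is dominated by that of sketching.

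\appendix

\section{Additional results}

\subsection{Why the corrections are needed}

Nothing in this appendix is used in the proofs of the theorems.

\begin{proposition}\label{prop:example}
For suitable fixed $\rho$, $\eta$ and $\kappa$, there are instances with $d_e=d\to\infty$ and $m_0=1$ on which the following hold.
\begin{enumerate}
\item[(a)] With the SRHT, the bound $\delta_t\le2\kappa c^{t-1}\delta_1$ surely fails before the first rejection.
\item[(b)] With Gaussian embeddings, the recomputed version violates~\eqref{eq:rategauss} at some deterministic time $t=t(d)$, with probability bounded away from zero.
\item[(c)] With Gaussian embeddings, the stored version reaches $m>10d_e/\rho$ with probability bounded away from zero.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose the parameters so that $\beta=1/100$, and put $\tau:=-\sqrt{2\beta}$. Then $\tau^2<c<(\tau^2)^{4/5}$. Let $n=d$ be a power of two and $A=\sigma I$, with $\sigma$ chosen so that $\alpha:=1/\kappa$ equals $\mu/(1-\tau)$. Then $C_S=\alpha I+(1-\alpha)S^\top S$. Let $e_t$ be the error vector of $x_t$, as defined in Appendix~\ref{app:dec}. Take $x_0=x_1$ such that $e_1$ is a coordinate vector. Implicit constants do not depend on $d$.

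\emph{(a)} Write $e_t=p_t+q_t$, with $p_t$ in the row space of the first sketch and $q_t$ in its kernel. On these spaces $C_S$ acts as scalars $\gamma$ and $\alpha$. We have $\gamma\asymp d$ and $\|p_1\|^2\asymp1/d$, surely for the SRHT and with probability bounded away from zero in the Gaussian case. A gradient step multiplies $p_t$ by $1-\mu/\gamma$ and $q_t$ by $\tau$.

The kernel part of the Polyak candidate is $(1+\beta)\tau q_t-\beta q_{t-1}$. After gradient steps only, it equals $((1+\beta)\tau-\beta)q_1$ for $t=1$ and $(\frac12+\beta)\tau^tq_1$ for $t\ge2$. Its squared norm is thus at least $(1+2\beta)^2\beta^t\|q_1\|^2$. Since $r_1\le1/(2\alpha)$ and $\|q_1\|\to1$, this candidate always fails its test. The gradient step passes exactly when
\[
(c-\tau^2)\,\|q_t\|^2/\alpha\ \ge\ \big((1-\mu/\gamma)^2-c\big)\,\|p_t\|^2/\gamma .
\]
The first rejection therefore occurs at a time $t_1=\mathcal O(\log d)$ with
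\[
\tau^{2t_1}\asymp d^{-2},\qquad \delta_{t_1}\asymp d^{-1},\qquad r_{t_1}\asymp d^{-2},\qquad \|e_{t_1}-e_{t_1-1}\|=\mathcal O(1/d).
\]
As $c^{t_1}=\mathcal O(d^{-8/5})$, this proves (a).

\emph{(b)} Split $e_{t_1}$ in the same way for the second sketch. With probability bounded away from zero, its row-space part has squared norm $\asymp d^{-2}$, and both eigenvalues of $C_S$ on the row space are $\asymp d$. After $j$ more gradient steps, the kernel part of the Polyak candidate has squared norm $\asymp\tau^{2j}/d$. Its threshold is $\mathcal O(\beta^jd^{-2})$, so it fails. As above, gradient steps pass until a time $t_2$ with $\tau^{2t_2}\asymp d^{-4}$ and $\delta_{t_2}\asymp d^{-2}$. At that time the right side of~\eqref{eq:rategauss} is $\mathcal O(d^{-11/5})$. Since $t_2$ takes $\mathcal O(1)$ values on our event, (b) follows.

\emph{(c)} In the stored version, both thresholds at time $t_1$ remain $\mathcal O(d^{-2})$. Let $e=e_{t_1}$. For a new sketch, each candidate has error vector $(I-\mu'C_S^{-1})e+\mathcal O(1/d)$, where $\mu'\in\{\mu,\mu_{\rm p}\}\subset(\alpha,1)$. The decrement of the main term is $\frac12e^\top\psi(C_S)e$, where $\psi(\gamma):=(\gamma-\mu')^2/\gamma^3$ is bounded on $[\alpha,\infty)$.

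We have $\tr\psi(C_S)\gtrsim d$ with probability $1-\mathcal O(1/d)$. Indeed, for $m\le d/2$, at least half of the eigenvalues equal $\alpha$. For $m>d/2$, we have $\|C_S\|=\mathcal O(1)$ by~\eqref{eq:gausstail} and $\tr C_S/d\ge(1+\mu')/2$ by Chebyshev's inequality, and Cauchy--Schwarz applies. By rotation invariance, given the eigenvalues, $e^\top\psi(C_S)e/\|e\|^2$ has mean $\tr\psi(C_S)/d$ and variance $\mathcal O(1/d)$. So with probability $1-\mathcal O(1/d)$ both candidates have decrement $\gtrsim1/d$, and the sketch is rejected. A union bound over the $\mathcal O(\log d)$ sizes $m\le10d/\rho$ gives (c).
\end{proof}

\section{Proof of main results}\label{app:main}

Sample all the sketches $S_0,S_1,\dots$ in advance, with sizes $m_j=2^jm_0$ (capped at $n$ for the SRHT). Let $k$ be the first index with $m_k\ge\overline m$ (or with $m_k=n$ for the SRHT), and let $\Gamma:=\sup_j\|C_{S_j}\|$. We use two deterministic facts.

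A sketch is rejected only if $r_S(x^+)>c\,r_S(x)$ for some $x$. So, by Lemma~\ref{lem:decrement},
\begin{equation}\label{eq:size}
\text{if the spectrum of $C_{S_k}$ lies in $[\lambda,\Lambda]$, then $K\le k$ and the run stays within $\overline m$.}
\end{equation}
The acceptance tests and $\beta\le c$ give $r_t\le c^{t-1}r_1$ by induction. Since $r_t=r_{S_j}(x_t)$ for some $j$, Lemma~\ref{lem:decrement} gives
\begin{equation}\label{eq:rate}
\delta_t\le\Gamma r_t\le\Gamma c^{t-1}r_1\le\Gamma\kappa\,c^{t-1}\delta_1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:maingauss}}

We may assume that $y:=e^{-d_e\eta/2}<1/8$. Apply~\eqref{eq:gausstail} to $S_k$ with $u=3d_e/5$, and to every $S_j$ with $u=3d_e/5+j$. Since $\sqrt3\,e^{-3/5}\le e^{-1/20}$ and $\eta\le0.01$, the total failure probability is at most
\[
14e^{-d_e/20}\Big(1+\sum_{j\ge0}e^{-j}\Big)\le37y^{10}\le8y .
\]
In the first application $u/m_k\le3\rho/20$. As $\rho\le0.18$, we get
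\[
\|C_{S_k}-I\|\le1.3\sqrt\rho+\rho/2\le2\sqrt\rho-\rho .
\]
The spectrum of $C_{S_k}$ thus lies in $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]\subset[\lambda,\Lambda]$, and~\eqref{eq:size} applies. In the other applications $u/m_j\le\max\{1,d_e/m_0\}$, because $1+j\le2^j$. Hence $\Gamma\le(1+\frac{20}3)\max\{1,d_e/m_0\}$, and~\eqref{eq:rate} gives~\eqref{eq:rategauss}. \qed

\subsection{Proof of Theorem~\ref{thm:mainsrht}}

By Theorem~\ref{thm:srht}, the hypothesis of~\eqref{eq:size} fails with probability at most $3/d_e$. The sizes $m_j<n$ sum to less than $2n$, so the same theorem gives $\Prob(\Gamma>1+L)\le2/d_e$. Together with~\eqref{eq:rate}, this proves the first claim.

For the stopping rule, note that
\[
2\nu^2\delta(x)\le\|\nabla f(x)\|^2\le2\kappa\nu^2\delta(x).
\]
We always have $K<\infty$ and $\Gamma<\infty$, because $C_S=I$ when $m=n$. So $s(t)$ is finite by~\eqref{eq:rate}, and the display gives~\eqref{eq:stop}. On the event~\eqref{eq:ratesrht} it also gives $\|\nabla f(x_s)\|^2\le\kappa^2(1+L)c^{s-1}\|\nabla f(x_1)\|^2$, which bounds the delay. \qed

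\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

We may assume that $d_e>5$. On the event of the previous proof, $\Gamma=\mathcal O(d_e)$, $m=\mathcal O(d_e\log(d_e)/\rho)$ and $K=\mathcal O(\log(d_e/\rho))$. Forming a sketch and factoring $H_S$ costs $\mathcal O(nd\log(2m)+m^2d)$, using the Woodbury identity when $m\le d$. Each candidate point then costs $\mathcal O(nd)$. By~\eqref{eq:ratesrht}, $T=\mathcal O(\log d_e+\log(1/\varepsilon)/\log(1/\rho))$ iterations suffice, with or without the stopping rule. It remains to show that each rejection is followed by $\mathcal O(\log d_e)$ passes through Step~3.

Suppose that there are $j\ge1$ passes. Let $e$ be the error vector of $x_t$ (Appendix~\ref{app:dec}) and $w=C_S^{-1/2}e$. The first pass means that $\|(I-\mu C_S^{-1})w\|\le\sqrt c\,\|w\|$, whence
\[
w^\top C_S^{-1}w\le\frac{1+\sqrt c}{\mu}\|w\|^2=\frac{\|w\|^2}{\lambda}.
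\]
By Cauchy--Schwarz, $\|w\|^4\le\|e\|^2\,w^\top C_S^{-1}w$. Thus $r_S(x_t)\le\delta_t/\lambda\le\Gamma r_t/\lambda$. At the last pass Step~2 has failed, so $c\,r_t<c^jr_S(x_t)\le c^j\Gamma r_t/\lambda$. Therefore $j<1+\log(\Gamma/\lambda)/\log(1/\rho)=\mathcal O(\log d_e)$. \qed

\section{Proofs of concentration inequalities}\label{app:conc}

We write $X=X_S$.

\subsection{Gaussian embeddings -- Proof of Theorem~\ref{thm:gauss}}

We have $X=\bar D(G^\top G/m-I)\bar D$, where $G=\sqrt m\,SU$ has independent standard Gaussian entries. Let $\mathcal P$ be the set of polynomials with nonnegative coefficients in the expressions $g$ and $g^2-1$, where $g$ ranges over the entries of $G$. It is closed under sums, products and partial derivatives. Integration by parts gives $\E[gF]=\E\,\partial_gF$ and $\E[(g^2-1)F]=\E\,\partial_g^2F$. By induction on the degree, every element of $\mathcal P$ has nonnegative mean. The entries of $X$ lie in $\mathcal P$, since $\bar D$ is diagonal and nonnegative. So \emph{every product of traces of powers of $X$ has nonnegative mean}. Likewise $\E Y^p\ge0$ for all $p$.

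Take the coefficient of $z^p$ in~\eqref{eq:integral} with $M=X$. It shows that $\E_\theta(\theta^\top X\theta)^p/(2^pp!)$ equals $\tr X^p/(2p)$ plus a nonnegative combination of products of traces. We take expectations and drop those products. On the other hand, for fixed $\theta$, the variable $\theta^\top X\theta=\|G\bar D\theta\|^2/m-\|\bar D\theta\|^2$ has the law of $(\theta^\top\Sigma\theta)\,Y$. Therefore
\[
\frac{\E\tr X^p}{2p}\le\frac{\E(\theta^\top X\theta)^p}{2^pp!}=\frac{\E(\theta^\top\Sigma\theta)^p}{2^pp!}\,\E Y^p\le z^{-p}(1-z)^{-d_e/2}\,\E Y^p,
\]
where the last step keeps one term of the exponential series in~\eqref{eq:sigma}. This is~\eqref{eq:moments}.

Now take $z=2/3$. Since $2p\,(9/10)^p\le7$ (the maximum is at $p=9$ and $p=10$), we get $\E\tr(\frac35X)^p\le7\cdot3^{d_e/2}\,\E Y^p$. For $Z=\frac35\|X\|$ and $0\le h<m/2$, it follows that
\[
\E e^{hZ}\le2\,\E\cosh(hZ)\le14\cdot3^{d_e/2}\sum_{p\text{ even}}\frac{h^p\,\E Y^p}{p!}\le14\cdot3^{d_e/2}\,\Phi_m(h).
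\]
Lemma~\ref{lem:chernoff} gives~\eqref{eq:gausstail}. \qed

\subsection{SRHT matrices -- Proof of Theorem~\ref{thm:srht}}

We may assume that $m<n$. Let $v_1^\top,\dots,v_n^\top$ be the rows of $W\diag(\xi)U\bar D$, so that $\frac1n\sum_iv_iv_i^\top=\Sigma$. Let $J$ be the set of sampled indices. Let $P$ and $Q$ be the averages of $v_iv_i^\top$ over $J$ and over its complement. With $q:=1-m/n$, we have
\begin{equation}\label{eq:PQ}
\Sigma=(1-q)P+qQ,\qquad X=P-\Sigma=q(P-Q).
\end{equation}

\subsubsection*{Row norms}

For fixed $\theta$, the inequality $\cosh s\le e^{s^2/2}$ gives $\E_\xi e^{\theta^\top v_i}\le e^{\theta^\top\Sigma\theta/2}$. So, by~\eqref{eq:sigma},
\[
\E e^{z\|v_i\|^2/2}=\E e^{\sqrt z\,\theta^\top v_i}\le(1-z)^{-d_e/2}\qquad(0\le z<1).
\]
Thus Lemma~\ref{lem:chernoff} applies to $Z=\|v_i\|^2/d_e-1$ with $a=d_e$ and $N=1$. For $u=\log(d_en)$ we have $d_e+2\sqrt{d_eu}+2u\le L$, so $\Prob(\|v_i\|^2>L)\le1/(d_en)$. Since $C_S\preceq I+P$, a union bound over $i\in J$ proves the first claim. A union bound over all $i$ gives $\max_i\|v_i\|^2\le L$ with probability at least $1-1/d_e$. We fix such signs $\xi$ from now on.

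\subsubsection*{Swapping one row}

Exchange a uniform $i\in J$ with an independent uniform $j\notin J$, and let $X'$ be the resulting matrix. The pairs $(X,X')$ and $(X',X)$ have the same law. Also $X-X'=(v_iv_i^\top-v_jv_j^\top)/m$, so $\E[X-X'\mid J]=X/(qm)$ by~\eqref{eq:PQ}. For $h\ge0$, define $\varphi(h):=d_e+\E\tr(\cosh hX-I)$. Then
\begin{equation}\label{eq:swap}
\begin{aligned}
\varphi'(h)=\E\tr[X\sinh hX]&=\frac{qm}{2}\,\E\tr[(X-X')(\sinh hX-\sinh hX')]\\
&\le\frac{qmh}{2}\,\E\tr[(X-X')^2\cosh hX].
\end{aligned}
\end{equation}
For the inequality, convexity of $\cosh$ gives
\[
(s-s')(\sinh hs-\sinh hs')\le\tfrac h2(s-s')^2(\cosh hs+\cosh hs').
\]
Multiply this by $\langle w,w'\rangle^2$, sum over orthonormal eigenpairs $(s,w)$ of $X$ and $(s',w')$ of $X'$, and use the symmetry of the pair.

We evaluate the last trace in~\eqref{eq:swap} in an eigenbasis of $X$. Let $w$ be a unit eigenvector. By~\eqref{eq:PQ}, $Pw-Qw$ is a multiple of $w$. So $Pw$ and $Qw$ have the same component orthogonal to $w$, and both have a nonnegative component along $w$. Hence $\langle Pw,Qw\rangle\ge0$. Using $(v_iv_i^\top)^2\preceq L\,v_iv_i^\top$, we get
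\[
m^2\,\E\big[\|(X-X')w\|^2\mid J\big]\le L\,w^\top(P+Q)w-2\langle Pw,Qw\rangle\le L\,w^\top(P+Q)w .
\]
Since $q(P+Q)\preceq P+\Sigma=2\Sigma+X$, inequality~\eqref{eq:swap} gives
\[
\varphi'(h)\le\frac{hL}{2m}\,\E\tr[(2\Sigma+X)\cosh hX]\le\frac{hL}{2m}\big(2\varphi(h)+\varphi'(h)\big).
\]
In the last step, the first term uses $\Sigma\preceq I$ and $\tr\Sigma=d_e$. The second uses $\E X=0$ and $s\cosh hs-s\sinh hs=se^{-hs}\le s$ for all real $s$.

With $a:=8m/L$, this reads $(\log\varphi)'(h)\le8h/(a-4h)=\frac{d}{dh}\log\Phi_a(2h)$ for $0\le h<a/4$. As $\varphi(0)=d_e$, we obtain $\varphi(h)\le d_e\Phi_a(2h)$. Since $d_e\ge1$,
\[
\E e^{h\|X\|/2}\le2\,\E\cosh(h\|X\|/2)\le2\varphi(h/2)\le2d_e\,\Phi_a(h)\qquad(0\le h<a/2).
\]
Lemma~\ref{lem:chernoff} with $y=\sqrt\rho/2$, and the hypothesis $m\rho\ge\frac{16}3L\log d_e$, now give
\[
\Prob\big(\|X\|>\sqrt\rho\ \big|\ \xi\big)\le2d_e\,e^{-3m\rho/(8L)}\le2/d_e .
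\]
Adding the probability $1/d_e$ of the excluded signs completes the proof. \qed

\section{Proofs of auxiliary results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:decrement}}\label{app:dec}

Let $B:=\diag(\sqrt{\sigma_i^2+\nu^2})\,V^\top$. Then $A=UDB$ and $\nu^2I=B^\top(I-D^2)B$, so $\nabla^2f=B^\top B$ and $H_S=B^\top C_SB$. Call $e:=B(x-x^*)$ the \emph{error vector} of $x$, and let $e^+$ be that of $x^+$. Since $\nabla f(x)=B^\top e$,
\[
\delta(x)=\tfrac12\|e\|^2,\qquad r_S(x)=\tfrac12\|C_S^{-1/2}e\|^2,\qquad e^+=(I-\mu C_S^{-1})e .
\]
The first two claims follow from $\kappa^{-1}I\preceq I-D^2\preceq C_S\preceq\|C_S\|I$. For the third, $C_S^{-1/2}e^+=(I-\mu C_S^{-1})\,C_S^{-1/2}e$, and $|1-\mu/\gamma|\le\sqrt c$ for all $\gamma\in[\lambda,\Lambda]$. \qed

\subsection{Proof of Lemma~\ref{lem:chernoff}}

For $y\ge0$, Markov's inequality with $h=\frac{ay}{2(1+y)}$ gives $\Prob(Z>y)\le Ne^{-a(y-\log(1+y))/2}$. If $y=2w+2w^2$ with $w=\sqrt{u/a}$, then $1+y\le e^{2w}$, so $y-\log(1+y)\ge2u/a$. If $0<y\le1/2$, then
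\[
\frac{y-\log(1+y)}{y^2}=\int_0^1\frac{s\,ds}{1+sy}\ge\int_0^1\frac{s\,ds}{1+s/2}=2-4\log\tfrac32>\tfrac38 .
\]
Both bounds follow. \qed

\end{document}
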